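# Projection-free Online Learning in Dynamic Environments under Unknown Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online algorithms replace projections by linear optimization (LO) steps. For nonsmooth strongly convex losses with functional variation $V_T$ over $T$ rounds, Wan, Xue, and Zhang (2021) obtained $O(\sqrt{TV_T\log T}+\log T)$ dynamic regret with $O(T^2)$ LO steps per round. We show that the attainable regret is governed by how fast each loss grows away from its set of minimizers. For a general growth function, and any per-round budgets of first-order queries and LO steps, we determine the minimax dynamic regret up to a factor $O(\log^2T)$. One algorithm attains it without knowing the growth or $V_T$, and the lower bound covers randomized learners. With budgets of the earlier order, the algorithm achieves $O(\sqrt{TV_T}+\log T)$ under quadratic growth alone, and $O(1+V_T\log T)$ for sharp losses. For strongly convex losses with $1\le V_T\le T$, one query and $K$ LO steps per round give the minimax rate $\Theta(\sqrt{TV_T}+T^{3/4}(V_T/K)^{1/4})$.

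## Introduction

In online convex optimization (OCO), a learner commits in round $t=1,\dots,T$ to a point $x_t$ of a convex set $\mathcal K$. It is then charged $f_t(x_t)$ for a convex loss selected by an adversary. On sets such as the trace norm ball, projecting costs far more than minimizing a linear function, so projection-free algorithms access $\mathcal K$ only through linear optimization (LO) steps. When the environment drifts, performance and drift are measured by the dynamic regret and the functional variation

$$R_D=\sum_{t=1}^T\Big(f_t(x_t)-\min_{x\in\mathcal K}f_t(x)\Big),\qquad V_T=\sum_{t=2}^T\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|.$$

For nonsmooth losses, the reference algorithm is Multi-OCG+ (Wan, Xue, and Zhang 2021), which queries $O(\log T)$ values and subgradients per round. For convex losses, it has regret $O(T^{2/3}V_T^{1/3}+\sqrt T\log\log T)$ with $O(T)$ LO steps per round. For strongly convex losses with a known modulus, it has regret $O(\sqrt{TV_T\log T}+\log T)$ with $O(T^2)$ LO steps per round.

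This leaves two questions. The first is how many LO steps the faster rate really needs. The second is whether strong convexity is the right condition. Hinge and absolute losses lack it, although over a polytope they grow linearly away from their minimizers (Burke and Ferris 1993). We answer both questions with an algorithm named Ladder-CG and a matching lower bound.

- Ladder-CG adapts to an arbitrary unknown growth function and allows non-unique minimizers. With budgets of the same order as Multi-OCG+, it removes the factors $\log\log T$ and $\sqrt{\log T}$ above and weakens strong convexity to quadratic growth. Sharper growth gives polynomially smaller regret.
- For $V_T\ge1$, it reaches $O(\sqrt{TV_T})$ with only $O(T)$ LO steps per round. We prove that $\Omega(T/V_T)$ steps are necessary.
- For every pair of budgets, a serial version is minimax optimal up to a factor $O(\log^2T)$.

The table lists some consequences for $1\le V_T\le T$. In the two middle columns, both algorithms make $O(\log T)$ queries per round, and the order of the LO steps per round is in brackets.

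| Losses | Multi-OCG+ | Ladder-CG | Minimax rate with one query and one LO step |
|---|---|---|---|
| Convex | $T^{2/3}V_T^{1/3}$ $[T]$ | $T^{2/3}V_T^{1/3}$ $[T]$ | $T^{4/5}V_T^{1/5}$ |
| Strongly convex | $\sqrt{TV_T\log T}$ $[T^2]$ | $\sqrt{TV_T}$ $[T]$ | $T^{3/4}V_T^{1/4}$ |
| Quadratic growth | $T^{2/3}V_T^{1/3}$ $[T]$ | $\sqrt{TV_T}$ $[T]$ | $T^{3/4}V_T^{1/4}$ |
| Sharp | $T^{2/3}V_T^{1/3}$ $[T]$ | $V_T\log T$ $[T^2]$ | $T^{2/3}V_T^{1/3}$, up to logarithms |

## Related Work

We review the two notions of regret, and then the offline ideas that we borrow.

### Static Regret

One LO step per round gives $O(T^{3/4})$ static regret for convex losses (Hazan and Kale 2012) and $O(T^{2/3})$ for strongly convex losses (Kretzu and Garber 2021). Sinha (2026), Weibel et al. (2026), and Aggarwal (2026) recently proved an $\Omega(T^{3/4}K^{-1/4})$ lower bound for convex losses and $K$ steps per round. Their theorems impose neither a variation budget nor a growth condition.

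Our LO lower bound uses a chain of vertices of the kind found in the first two papers. It hides the chain with a random frame and small balls, adapting a device of Weibel et al. (2026). We additionally pack the chain into a single loss of small oscillation, and impose a prescribed growth without revealing the minimizer.

### Dynamic Regret

Besbes, Gur, and Zeevi (2015) established the rates $T^{2/3}V_T^{1/3}$ and $\sqrt{TV_T}$ for a known variation budget. Their lower bounds concern noisy feedback, so they do not settle the exact-feedback problem. Zhang et al. (2018) handled unknown $V_T$ with projections, at the cost of logarithmic factors. If each loss can be minimized exactly, playing the previous minimizer gives $O(1+V_T)$ (Zhao and Zhang 2021).

Among projection-free results, Wan, Zhang, and Song (2023) obtained $O(\sqrt{T(1+V_T)})$ with one LO step for smooth losses and left the nonsmooth case open. Wang et al. (2024) bounded dynamic regret by the path length of the comparators, which is a different measure.

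### Growth Conditions

Growth conditions accelerate offline subgradient methods (Yang and Lin 2018; Johnstone and Moulin 2020). Running one method per accuracy level in order to adapt to unknown growth is an idea of Renegar and Grimmer (2022). Our inexact projection follows Lan and Zhou (2016), in the counted form used by Aggarwal (2026). Using a Moreau envelope as the potential follows Davis and Drusvyatskiy (2019). Offline methods that query outside $\mathcal K$ can save LO steps (Thekumparampil et al. 2020). Here, as for Multi-OCG+, losses are defined only on $\mathcal K$.

## Main Results

We fix the model, present Ladder-CG with its guarantees, and then state the lower bound.

### Preliminaries

Norms are Euclidean and $T\ge2$.

**Assumption 1** *The set $\mathcal K\subset\mathbb R^d$ is compact and convex, has diameter at most $D$, and contains a given point $x_1$.*

**Assumption 2** *Each $f_t:\mathcal K\to\mathbb R$ is convex. A query at $x\in\mathcal K$ returns $f_t(x)$ and a subgradient of norm at most $G$.*

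**Definition 1** *After playing $x_t$, an $(m,K)$-learner makes at most $m$ queries to $f_t$ and at most $K$ LO steps, in any adaptive order. Whatever answers it receives, its decisions and query points lie in the convex hull of $x_1$ and the LO answers so far.*

This hull is all that LO steps certify to be feasible. Multi-OCG+, restarted from known feasible points, is such a learner.

Write $h_t=f_t-\min_{\mathcal K}f_t$, so that $0\le h_t\le GD$. Let $\mathcal X_t^*$ be the set of minimizers of $f_t$.

**Definition 2** *A growth function is a convex, nondecreasing, $G$-Lipschitz function $\Psi:[0,D]\to\mathbb R$ with $\Psi(0)=0$. The losses have growth $\Psi$ if $h_t(x)\ge\Psi(\operatorname{dist}(x,\mathcal X_t^*))$ for all $t$ and all $x\in\mathcal K$.*

Every loss sequence has growth $\Psi=0$, so this adds no assumption.

We speak of *exponent $p\in[1,\infty)$* when $\Psi(a)=\mu a^p$, and of exponent $p=\infty$ when $\Psi=0$. Exponent $1$ is sharpness. Exponent $2$ is quadratic growth, which strong convexity implies. In statements about exponents, $G,D,\mu,p$ are constants and $0<\mu\le G/(16pD^{p-1})$. For upper bounds, this can always be arranged by lowering $\mu$.

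For $0<\epsilon\le GD$, define

$$r(\epsilon)=\max\{a\in[0,D]:\Psi(a)\le\epsilon\},\qquad \tau(\epsilon)=1+\frac{G^2r(\epsilon)^2}{\epsilon^2}\left(\frac1m+\frac{G^2D^2}{K\epsilon^2}\right).$$

The Lipschitz condition gives $r(\epsilon)\ge\epsilon/G$. Since $\Psi(\theta a)\le\theta\Psi(a)$ for $\theta\in[0,1]$, both $r(\epsilon)/\epsilon$ and $\tau(\epsilon)$ are nonincreasing. One can read $\tau(\epsilon)$ as the number of rounds needed to recover from a change of size $\epsilon$. Our upper and lower bounds meet at

$$\mathcal R(V)=\sup_{0<\epsilon\le GD}\min\{T\epsilon,\ (V+\epsilon)\tau(\epsilon)\}.$$

### Ladder-CG for Unknown Variation and Growth

Let $\epsilon_i=GD2^{-i}$ and $\eta_i=\epsilon_i/(6G^2)$. For $i=1,\dots,N$, expert $E^i$ is a subgradient method with constant step size $\eta_i$. Its projections are approximated by conditional gradient.

**Algorithm 1** CG-Step$(y,g,\eta)$

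1. Set $w=y-\eta g$ and $z=y$.
2. Compute $v\in\operatorname{argmin}_{x\in\mathcal K}\langle z-w,x\rangle$ and $\Gamma=\langle z-w,z-v\rangle$.
3. If $\Gamma\le\eta^2G^2$, return $z$.
4. Set $z\leftarrow z+\min\{1,\Gamma/D^2\}(v-z)$ and go to line 2.

**Algorithm 2** Expert $E^i$, started at $y\in\mathcal K$

1. Query the current loss at $y$, obtaining a subgradient $g$.
2. Set $y\leftarrow\text{CG-Step}(y,g,\eta_i)$ and go to line 1.

A *schedule* makes $E^i$ active in every $\kappa_i$-th odd round. An active expert resumes its computation. It pauses when its next operation would exceed its own allowance of $m$ queries or $K$ LO steps for that round.

**Algorithm 3** Ladder-CG

For $t=1,\dots,T$:

1. Play $x_t$. If $t\in\{1,2,4,\dots\}$, restart every expert at $x_t$.
2. If $t$ is odd, run the active experts and set $x_{t+1}=x_t$.
3. If $t$ is even, query $f_t(x_t)$. Let $z$ have the smallest value among the points queried in round $t-1$. Set $x_{t+1}=z$ if $z$ exists and $f_{t-1}(z)<f_t(x_t)$, and set $x_{t+1}=x_t$ otherwise.

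Unlike Multi-OCG+, the algorithm does not average its experts. It keeps the best point found, so each expert only has to visit a good point from time to time.

**Theorem 1** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 3 satisfies*

$$R_D\le8T\epsilon_\ell+C\sum_{i=1}^{\ell}\kappa_i(V_T+\epsilon_i)\tau(\epsilon_i)$$

*for every $\ell\in\{0,\dots,N\}$ and every growth function $\Psi$ of the losses.*

The algorithm does not use $\Psi$, $V_T$, or $\ell$. In the *serial schedule*, the experts take turns and $\kappa_i=N$.

**Corollary 1** *With the serial schedule and $N=\lceil\log_2T\rceil$, Algorithm 3 is an $(m,K)$-learner and $R_D=O(\mathcal R(V_T)\log^2T)$, with an absolute constant.*

In the *parallel schedule*, we take $\kappa_i=1$, $m=1$, and $K=36\cdot4^N$.

**Corollary 2** *The parallel schedule uses at most $N$ queries and $48\cdot4^N$ LO steps per round in total. With $N=\lceil\log_2T\rceil$, for losses of exponent $p$,*

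$$R_D=\begin{cases}O(T^{2/3}V_T^{1/3}+\sqrt T),&p=\infty,\\ O(\sqrt{TV_T}+\log T),&p=2,\\ O\big(T^{\frac{2p-2}{3p-2}}V_T^{\frac p{3p-2}}+1\big),&1<p<2,\\ O(V_T\log T+1),&p=1.\end{cases}$$

*With $N=\lceil\frac12\log_2T\rceil$, hence $O(T)$ LO steps per round, the first bound still holds and the second becomes $O(\sqrt{T(1+V_T)})$.*

**Remark** The first two cases strengthen Theorems 3 and 4 of Wan, Xue, and Zhang (2021) at budgets of the same order. The second case needs neither strong convexity nor knowledge of a modulus.

### A Matching Lower Bound

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Fix $T,m,K$, a number $V\ge0$, and a $(G/16)$-Lipschitz growth function $\Psi$. In a suitable dimension, every $(m,K)$-learner, possibly randomized, has*

$$\mathbb E[R_D]\ge c\,\mathcal R(V)$$

*on some fixed instance that satisfies Assumptions 1 and 2, has growth $\Psi$, and has $V_T\le V$. If $\Psi(a)=\lambda a^2/2$, the losses of this instance are $\lambda$-strongly convex.*

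**Corollary 3** *For exponent $p\in[1,\infty]$ and $1\le V\le T$,*

$$\mathcal R(V)=\Theta\left(V+T\Big(\frac V{mT}\Big)^{\frac1{3-2/p}}+T\Big(\frac V{KT}\Big)^{\frac1{5-2/p}}\right).\tag{1}$$

*If $p>1$ and $m=1$, a schedule tuned to $V$ and $p$ gives a $(1,K)$-learner with regret $O(\mathcal R(V))$ whenever $V_T\le V$. In this case, (1) is the minimax rate up to constants.*

**Remark** For strongly convex losses, regret $O(\sqrt{TV})$ requires $K=\Omega(T/V)$, however many queries are made. On the other hand, $\sqrt{TV}$ is not a barrier under exact feedback. With $K=T^2$ and $m=T$, Corollaries 1 and 3 give regret $O((V+(TV)^{1/4})\log^2T)$.

## Theoretical Analysis

We prove the two theorems and then derive the corollaries.

### Proof of Theorem 1

Let $\nu_1=0$ and $\nu_t=\max_{\mathcal K}|f_t-f_{t-1}|$ for $t\ge2$. Then $|h_t-h_{t-1}|\le2\nu_t$ on $\mathcal K$. Write $W(s,t)=\sum_{k=s}^t\nu_k$ and $\Delta_t=h_t(x_t)$.

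In an even round, the comparison rule gives $f_t(x_{t+1})\le\min\{f_t(x_t),f_{t-1}(y)\}+\nu_t$ for every $y$ queried in round $t-1$. Hence

$$\Delta_{t+1}\le\Delta_t+\nu_t+2\nu_{t+1},\qquad \Delta_{t+1}\le h_{t-1}(y)+2\nu_t+2\nu_{t+1}.$$

The first inequality also holds whenever $x_{t+1}=x_t$, so it holds in all rounds. Iterating gives

$$\Delta_t\le\Delta_s+3W(s,t)\quad\text{for }s\le t,\tag{2}$$

$$\Delta_t\le h_s(y)+3W(s,t)\quad\text{if an expert queries }y\text{ in round }s\le t-2.\tag{3}$$

To analyze the experts, we start from the known guarantee of the inexact projection.

**Lemma 1** *If $y\in\mathcal K$, $\|g\|\le G$, and $0<\eta G\le D$, then CG-Step uses at most $\lceil D^2/(\eta G)^2\rceil$ LO steps. Its output $y^+\in\mathcal K$ satisfies*

$$\|y^+-u\|^2\le\|y-u\|^2-2\eta\langle g,y-u\rangle+3\eta^2G^2\quad\text{for all }u\in\mathcal K.$$

*Proof.* Let $a=\eta^2G^2\le D^2$. Initially $\|z-w\|^2\le a$. An update with $\sigma=\min\{1,\Gamma/D^2\}$ lowers this quantity by at least

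$$2\sigma\Gamma-\sigma^2D^2\ge\min\{\Gamma,\Gamma^2/D^2\}>a^2/D^2.$$

So there are fewer than $D^2/a$ updates, which gives the count. At termination, $\langle z-w,z-u\rangle\le a$ for all $u\in\mathcal K$. Therefore

$$\|z-u\|^2=\|w-u\|^2-\|z-w\|^2+2\langle z-w,z-u\rangle\le\|w-u\|^2+2a.$$

Expanding $\|w-u\|^2$ finishes the proof. ∎

Thus one iteration of $E^i$ costs one query and at most $36\cdot4^i$ LO steps. Fix $i$, abbreviate $\epsilon=\epsilon_i$ and $r=r(\epsilon_i)$, and define

$$\Phi_t(y)=\min_{u\in\mathcal K}\Big\{h_t(u)+\frac{\epsilon}{2r^2}\|y-u\|^2\Big\},\qquad\beta=\frac{\epsilon^2}{24G^2r^2}\le1.$$

Then $0\le\Phi_t\le h_t$ and $|\Phi_t-\Phi_{t-1}|\le2\nu_t$ on $\mathcal K$. The latter bound lets us pay for moving minimizers with the functional variation.

**Lemma 2** *Suppose that $E^i$ queries $y$ in round $t$, and that this iteration produces $y^+$. If $h_t(y)\ge\epsilon$, then $\Phi_t(y^+)\le\Phi_t(y)-\beta\epsilon$. Otherwise, $\Phi_t(y^+)\le2\epsilon$.*

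*Proof.* Lemma 1 and the subgradient inequality give, for every $u\in\mathcal K$,

$$\Phi_t(y^+)\le h_t(u)+\frac\epsilon{2r^2}\|y-u\|^2-4\beta\Big(h_t(y)-h_t(u)-\frac\epsilon4\Big).\tag{4}$$

Taking $u=y$ proves the second claim.

For the first claim, let $x^*$ be the minimizer of $f_t$ nearest to $y$, and let $\theta=\epsilon/h_t(y)\le1$. Since $\Psi(\theta\|y-x^*\|)\le\theta h_t(y)=\epsilon$, the point $(1-\theta)y+\theta x^*$ is within distance $r$ of $y$. Inserting this point into the definition of $\Phi_t(y)$ gives

$$\Phi_t(y)\le(1-\theta)h_t(y)+\epsilon/2=h_t(y)-\epsilon/2.$$

The point $u$ that attains $\Phi_t(y)$ therefore has $h_t(u)\le h_t(y)-\epsilon/2$. Substituting it into (4) proves the claim. ∎

An *epoch* is an interval $I_j=[2^j,2^{j+1}-1]\cap[1,T]$ between restarts. The next lemma limits the time spent above each accuracy level.

**Lemma 3** *There are positive integers $L_i=O(\kappa_i\tau(\epsilon_i))$, with an absolute constant, such that every epoch $[a,b]$ satisfies*

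$$\epsilon_i\cdot\big|\{t\in[a,b]:\Delta_t>2\epsilon_i\}\big|\le6L_iB,\qquad\text{where }B=\Delta_a+3W(a,b).$$

*Proof.* Let $n=\lceil3/\beta\rceil\le73G^2r^2/\epsilon^2$, and set

$$A=1+\lfloor n/m+36\cdot4^in/K\rfloor,\qquad L=L_i=2\kappa_iA+1.$$

Since $4^i=G^2D^2/\epsilon^2$, we have $L=O(\kappa_i\tau(\epsilon))$. Each activation exhausts one of the two allowances. Moreover, a stretch of an epoch with fewer than $n$ queries by $E^i$ contains at most $36\cdot4^in$ of its LO steps. Hence $A$ consecutive activations contain at least $n$ queries, and so do any $L-1$ consecutive rounds of the epoch.

If $B\le2\epsilon$, then (2) shows that no round is counted. So assume $B>2\epsilon$.

Let $y_t$ be the iterate of $E^i$ after all iterations of this epoch whose query precedes round $t$. For this definition, complete any iteration that is interrupted by the end of the epoch. In particular, $y_a=x_a$. Put $P_t=\max\{\Phi_t(y_t),2\epsilon\}$. By Lemma 2, no iteration increases this clipped potential, so

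$$P_{t+1}\le P_t+2\nu_{t+1}.\tag{5}$$

It follows that $P_t\le\max\{\Delta_a,2\epsilon\}+2W(a,b)\le2B$ throughout the epoch.

For $t\in[a+L,b]$, write $s=t-L$ and $\omega=W(s,t)$. We claim that

$$\epsilon\cdot\mathbf 1\{\Delta_t>2\epsilon\}\le P_s-P_t+5\omega.\tag{6}$$

By (5), the right side is at least $3\omega\ge0$. So suppose $\Delta_t>2\epsilon$, and consider the queries of $E^i$ in rounds $s,\dots,t-2$.

- If one of them is made in a round $k$ at a point $y$ with $h_k(y)<\epsilon$, then (3) gives $3\omega>\epsilon$. This proves (6).
- Otherwise, the first case of Lemma 2 applies to all of them, and there are at least $n$. Hence $\Phi_{t-1}(y_{t-1})\le P_s-3\epsilon+2W(s,t-1)$. Since $P_{t-1}\le\Phi_{t-1}(y_{t-1})+2\epsilon$, inequality (5) gives $P_t\le P_s-\epsilon+2\omega$. This again proves (6).

Now sum (6) over $t$. The potentials telescope to at most $2LB$. Each $\nu_k$ lies in at most $2L$ windows, so the terms $5\omega$ sum to at most $10LB/3$. The first $L$ rounds of the epoch contribute at most $L\epsilon\le LB/2$. The total is at most $6LB$. ∎

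It remains to add up the levels and the epochs. Let $R_j=\sum_{t\in I_j}\Delta_t$ and $S_k=\sum_{i=1}^kL_i$, with $S_0=0$. For $0\le k\le N$, every $\Delta\in[0,GD]$ satisfies

$$\Delta\le2\epsilon_k+\sum_{i=1}^k2\epsilon_i\mathbf 1\{\Delta>2\epsilon_i\}.$$

Let $B_j$ be the value of $B$ for $I_j$. Lemma 3 then yields

$$R_j\le2^{j+1}\epsilon_k+12S_kB_j.\tag{7}$$

For $j\ge1$, averaging (2) over $s\in I_{j-1}$ with $t=2^j$ gives

$$B_j\le2^{1-j}R_{j-1}+3U_j,\qquad\text{where }U_j=W(2^{j-1},2^j)+\sum_{t\in I_j}\nu_t.$$

Note that $\sum_jU_j\le3V_T$. Let $k_j$ be the largest $k\in\{0,\dots,\ell\}$ with $48S_k\le2^j$. Then (7) gives

$$R_j\le2^{j+1}\epsilon_{k_j}+\tfrac12R_{j-1}+36S_\ell U_j.$$

This also holds for $j=0$ with $R_{-1}=U_0=0$, because $k_0=0$. Summing over $j$ and rearranging,

$$R_D\le4\sum_j2^j\epsilon_{k_j}+216S_\ell V_T.$$

The epochs with $k_j=\ell$ contribute at most $2T\epsilon_\ell$ to the sum. Those with $k_j=k-1<\ell$ have $2^j<48S_k$, so together they contribute at most $192S_k\epsilon_k$. Finally, $\sum_{k\le\ell}S_k\epsilon_k\le2\sum_{i\le\ell}L_i\epsilon_i$. We conclude that

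$$R_D\le8T\epsilon_\ell+\sum_{i=1}^\ell L_i(1536\epsilon_i+216V_T),$$

which proves Theorem 1. ∎

### Proof of Theorem 2

Rescale so that $G=2$ and $D=3$. Then $\Psi$ is $\frac18$-Lipschitz. Because $\tau$ is nonincreasing, replacing $\epsilon$ by $\epsilon/16$ in the definition of $\mathcal R$ loses at most a factor $16$. So it suffices to fix $\epsilon\le3/8$ and prove

$$\mathbb E[R_D]=\Omega\big(\min\{T\epsilon,(V+\epsilon)\tau(\epsilon)\}\big).\tag{8}$$

We prove (8) for a random instance, and averaging then yields a fixed one. Let $\rho=r(\epsilon)/4$. Since $\Psi(8\epsilon)\le\epsilon$, we have $2\epsilon\le\rho\le3/4$. In both constructions below, $x_1=0$ and all points of $\mathcal K$ have norm at most $3/2$.

The following lemma imposes the growth condition without exposing the minimizer. Let $Q(x)=\frac12\Psi(2\|x\|)$.

**Lemma 4** *Let $\phi$ be a maximum of finitely many affine functions with slopes of norm at most $1$, and suppose $|\phi|\le2\epsilon$ on $\mathcal K$. Let $u\in\mathcal K$ satisfy $\|u\|\le\rho$ and $\phi(u)=-\epsilon$. Define*

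$$f(x)=\max\{\phi(x)+\epsilon+Q(x)-Q(u),\ \Psi(\|x-u\|)\}.$$

1. *The loss $f$ satisfies Assumption 2, has minimum $f(u)=0$, and has growth $\Psi$. It is $\lambda$-strongly convex if $\Psi(a)=\lambda a^2/2$.*
2. *Any two such losses differ by at most $5\epsilon$ on $\mathcal K$.*
3. *If $\phi(x)\ge-\epsilon/2$, then the first branch attains the maximum and $f(x)\ge\epsilon/4$.*

*Proof.* Both branches are convex, vanish at $u$, and have subgradients of norm at most $9/8$. Both are $\lambda$-strongly convex in the quadratic case. Together with $f(x)\ge\Psi(\|x-u\|)\ge0$, this proves part 1.

Convexity and monotonicity of $\Psi$ give $Q(u)\le\epsilon/4$ and $\Psi(\|x-u\|)\le Q(x)+Q(u)$. Hence $-2\epsilon\le f-Q\le3\epsilon$, which proves part 2. In part 3, the first branch is at least $Q(x)+\epsilon/4$ and the second is at most $Q(x)+\epsilon/4$. ∎

The query oracle prefers the first branch in a tie. It uses the maximizing piece of $\phi$ with the least index, and a fixed choice of subgradient for $Q$. In our constructions $\|u\|$ is deterministic. So at a point with $\phi(x)\ge-\epsilon/2$, the answer depends on the instance only through that piece.

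Take $J=1+\lfloor V/(5\epsilon)\rfloor\ge(V+\epsilon)/(6\epsilon)$ consecutive blocks of $\gamma$ rounds, and use one loss from Lemma 4 in each block. Truncate the sequence at round $T$, or extend it by repeating the last loss. By part 2, $V_T\le V$.

Suppose that each decision within the blocks satisfies $\phi(x_t)\ge-\epsilon/2$ with probability at least $1/2$. Then part 3 gives

$$\mathbb E[R_D]\ge\frac\epsilon8\min\{T,J\gamma\}\ge\frac1{48}\min\{T\epsilon,(V+\epsilon)\gamma\}.$$

We arrange this once with $\gamma=\Omega(1+\rho^2/(m\epsilon^2))$ and once with $\gamma=\Omega(\rho^2/(K\epsilon^4))$. The larger of the two is $\Omega(\tau(\epsilon))$, which proves (8).

**The cost of queries.** This part uses the classical hidden-sign function (Nemirovski and Yudin 1983; Braun, Guzmán, and Pokutta 2017). Let $n=\lfloor\rho^2/\epsilon^2\rfloor\ge4$ and $\mathcal K=[-\epsilon,\epsilon]^n$, with any fixed LO oracle. For each block, draw independent uniform signs $s\in\{\pm1\}^n$, and set

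$$\phi(x)=\max_is_ix^{(i)},\qquad u=-\epsilon s,$$

where $x^{(i)}$ is the $i$-th coordinate. The hypotheses of Lemma 4 hold.

Whenever the learner plays or queries a point $x$, disclose the hidden signs in order of decreasing $|x^{(i)}|$, with ties broken by index. Stop at the first one with $s_ix^{(i)}\ge0$. If such a sign is found, then $\phi(x)\ge0$ and the least maximizing index has been disclosed. If not, all signs have been disclosed. In either case the answer depends only on disclosed signs, so the others remain independent and uniform.

Each disclosure stops the scan with conditional probability at least $1/2$. The first $a=\lfloor n/4\rfloor$ points of a block therefore disclose at most $n/2$ signs in expectation. By Markov's inequality, they disclose fewer than $n$ with probability at least $1/2$, and in that case they all have $\phi\ge0$. With

$$\gamma=\lceil a/(m+1)\rceil=\Omega\big(1+\rho^2/(m\epsilon^2)\big),$$

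every decision of the block is among these points.

**The cost of LO steps.** Let $n=\lceil\rho^2/(2\epsilon^4)\rceil\le3\rho^2/(4\epsilon^4)$ and $\gamma=\lceil n/K\rceil$. Draw a uniformly random orthonormal family of $J(n+1)$ vectors in $\mathbb R^d$, and give each block its own vectors $e_0,\dots,e_n$. Within a block, define $u_k$ for $0\le k\le n$, and $v_k$ and $g_k$ for $1\le k\le n$, by

$$u_k=-\epsilon e_0-\epsilon^2\sum_{i=1}^ke_i,\qquad v_k=u_{k-1}+e_k,\qquad g_k=\frac{g_{k-1}+\epsilon e_k}{1+\epsilon^2},$$

where $g_0=e_0$. Set $u=u_n$. Then $\|u\|^2=\epsilon^2+n\epsilon^4\le\rho^2$ and $\|v_k\|\le5/4$.

Induction on $k$ gives $\|g_k\|\le1$ and $\langle g_k,u_k\rangle=-\epsilon$. Also $\langle g_k,v_k\rangle=(-\epsilon+\epsilon)/(1+\epsilon^2)=0$. Since $g_k$ and $v_k$ lie in the span of $e_0,\dots,e_k$, it follows that

$$\langle g_k,u\rangle=-\epsilon,\qquad\langle g_k,v_j\rangle=\begin{cases}0,&j\le k,\\-\epsilon,&j>k.\end{cases}\tag{9}$$

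Form a list of *centers*: first the origin, then $v_1,\dots,v_n,u$ of the first block, then those of the second block, and so on. Let $\xi=\epsilon/(2n+2)$. Give each center $w$ a radius $\delta_w\in(0,\xi/2)$, strictly decreasing along the list and independent of $d$. Let $\mathcal K$ be the convex hull of the resulting closed balls. In each block use

$$\phi(x)=\max_{0\le k\le n}\{\langle g_k,x\rangle-k\xi\}.$$

Every center has inner product $0$ or $-\epsilon$ with every $g_k$. Hence $|\phi|\le2\epsilon$ on $\mathcal K$. Also $\phi(u)=-\epsilon$, so Lemma 4 applies.

For a direction $q\ne0$, the LO oracle finds the first center $w$ minimizing $\langle q,w\rangle-\delta_w\|q\|$ and returns $w-\delta_wq/\|q\|$. For $q=0$, it returns the origin. This is an exact oracle for $\mathcal K$.

Consider a *restricted run*. In it, the $k$-th LO step of a block searches the list only up to that block's $v_k$, or up to its $u$ if $k>n$. Disclose $e_0$ when the block starts, disclose $e_k$ just after the $k$-th direction is chosen, and disclose the remaining vectors of the block when it ends. Restricted LO answers then depend only on disclosed vectors.

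The same is true of query answers. After $k\le n$ LO steps of a block, every point available to the learner is at distance less than $\xi/2$ from the convex hull of the origin, the centers of earlier blocks, and $v_1,\dots,v_k$. By (9) and orthogonality between blocks, $\langle g_j,\cdot\rangle$ vanishes on that hull for all $j\ge k$. At such a point, piece $k$ of $\phi$ exceeds $-(k+\frac12)\xi\ge-\epsilon/2$, while all later pieces are below $-(k+\frac12)\xi$. So the answer depends only on $e_0,\dots,e_k$. After more than $n$ steps, the whole loss has been disclosed.

Each decision of a block follows at most $(\gamma-1)K<n$ LO steps of that block. In the restricted run, all these decisions therefore have $\phi\ge-\epsilon/2$.

It remains to compare the restricted run with the true run. At the $k$-th LO step of a block, pair each excluded center $w$ with a permitted center $w'$. Take $w'=v_k$ if $w$ belongs to the current block, and $w'=0$ if it belongs to a later block. Then $\delta_{w'}>\delta_w$. Moreover, $w-w'$ has norm at most $3$ and is a fixed combination of vectors that were undisclosed when the direction $q$ was chosen.

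In the restricted run, $q$ is determined by the learner's randomness and the disclosed vectors. Given these, the direction of $w-w'$ is uniform in a subspace of dimension at least $d-J(n+1)$. Thus, conditionally,

$$\mathbb E\langle q,w-w'\rangle^2\le\frac{9\|q\|^2}{d-J(n+1)}.$$

There are at most $TKJ(n+1)$ pairs over the whole run, and the gaps between radii do not depend on $d$. For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $1/2$, all pairs satisfy

$$|\langle q,w-w'\rangle|\le(\delta_{w'}-\delta_w)\|q\|.$$

On this event no excluded center beats its partner, so the two runs coincide. This completes the second construction and proves Theorem 2. ∎

### Proof of Corollary 1

Only one expert works in each odd round, so the budgets are respected. Let $\ell\le N$ be the largest index such that $(V_T+\epsilon_i)\tau(\epsilon_i)\le T\epsilon_i$ for all $1\le i\le\ell$. Each summand in Theorem 1 is then at most $N\mathcal R(V_T)$. If $\ell<N$, then $T\epsilon_\ell=2T\epsilon_{\ell+1}\le2\mathcal R(V_T)$. If $\ell=N$, then $T\epsilon_\ell\le GD\le\mathcal R(V_T)$. Hence $R_D=O(N^2\mathcal R(V_T))$. ∎

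### Proof of Corollary 2

Each expert completes one iteration per odd round, and $\sum_{i\le N}36\cdot4^i\le48\cdot4^N$. With $\alpha=2-2/p$, we have $\tau(\epsilon_i)=O(2^{\alpha i})$. Theorem 1 becomes

$$R_D=O\Big(T2^{-\ell}+V_T\sum_{i=1}^\ell2^{\alpha i}+\sum_{i=1}^\ell2^{(\alpha-1)i}\Big).$$

For $p=1$, take $\ell=N$. For $p>1$, the claims follow from $R_D\le GDT$ when $V_T\ge T$, so assume $V_T<T$.

Let $N'=\lceil\frac12\log_2T\rceil$ if $p=\infty$, and $N'=N$ otherwise. Take the largest $\ell\le N'$ with $2^{(\alpha+1)\ell}V_T\le T$. The first two terms are then

$$O\big(T2^{-N'}+T^{\alpha/(\alpha+1)}V_T^{1/(\alpha+1)}\big).$$

The last term is $O(2^{N'})$ for $p=\infty$, $O(N)$ for $p=2$, and $O(1)$ for $p<2$. Substituting the two choices of $N$ gives all the stated bounds. ∎

### Proof of Corollary 3

On $(0,GD]$ we have $r(\epsilon)=\Theta(\epsilon^{1/p})$ and $V+\epsilon=\Theta(V)$. Therefore, with $\alpha=2-2/p$,

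$$(V+\epsilon)\tau(\epsilon)=\Theta\Big(V+\frac Vm\epsilon^{-\alpha}+\frac VK\epsilon^{-\alpha-2}\Big).$$

For $0<b\le T$ and fixed $s\ge0$, the supremum of $\min\{T\epsilon,b\epsilon^{-s}\}$ over $(0,GD]$ is $\Theta(T(b/T)^{1/(s+1)})$. Applying this to the three terms gives (1).

Now let $m=1$ and $p>1$. Choose $N=\ell\ge1$ with $T\epsilon_\ell=\Theta(\mathcal R(V))$. By (1), $V\tau(\epsilon_\ell)=O(T\epsilon_\ell)$.

Let $\kappa_i$ be the least power of two that is at least $2(\ell-i+1)^2$. Since $\sum_i1/\kappa_i<1$, Kraft's inequality provides pairwise disjoint residue classes modulo the $\kappa_i$. Assigning the odd rounds to experts by these classes gives a $(1,K)$-learner.

Finally, $\tau(\epsilon_i)=O(2^{-\alpha(\ell-i)}\tau(\epsilon_\ell))$, and $\sum_{k\ge0}(k+1)^22^{-\alpha k}$ converges because $\alpha>0$. Theorem 1 thus gives $R_D=O(T\epsilon_\ell+V\tau(\epsilon_\ell))=O(\mathcal R(V))$. Theorem 2 gives the converse. ∎

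## Conclusion

We characterized the dynamic regret of nonsmooth projection-free learning through the variation, the growth of the losses, and the two oracle budgets. Ladder-CG strengthens both guarantees of Multi-OCG+ and is polynomially better under sharper growth, without being told which case holds. A factor of at most $O(\log^2T)$ remains between the adaptive algorithm and the lower bound, and we do not know whether any of it is necessary. The lower bound concerns high dimensions and first-order queries at feasible points, so it does not exclude faster rates on special sets or with richer access to the losses.
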